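# A short proof of the basic spectral bound for unconstrained (−1,1)-quadratic optimization problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Unconstrained quadratic programming; Eigenvalue bounds; Semidefinite programming

**Abstract.** For the problem of minimizing $x^tQx$ over $\{-1,1\}^n$, with $Q$ real and symmetric, Ben-Ameur and Neto obtained a lower bound in terms of the eigenvalues of $Q$ and the distances from $\{-1,1\}^n$ to subspaces spanned by eigenvectors. We prove this bound, in full generality, from one classical matrix identity that is checked in a line. The proof needs neither the coordinates nor the inductive elimination of the original argument. The same identity gives the companion upper bound, the case of equality, and a comparison with the standard semidefinite relaxation.

## 1. Introduction

Let $Q$ be a real symmetric matrix of order $n$, and consider the problem

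$$(QP)\qquad Z^*=\min\{x^tQx \mid x\in\{-1,1\}^n\}.$$

It contains the maximum cut problem and is therefore NP-hard (Karp, 1972), which motivates the study of bounds on $Z^*$.

The use of the smallest eigenvalue for this purpose goes back to Hammer and Rubin (1970). Optimizing over changes to the diagonal (Delorme and Poljak, 1993) gives the value of the semidefinite relaxation used by Goemans and Williamson (1995). Malik et al. (2006) improved on that value, whenever it is not exact, by means of a problem of reduced rank. Halikias et al. (2007) derived a sequence of bounds from a spectral decomposition.

The bound studied here involves the whole spectrum. Ben-Ameur and Neto (2008) introduced it for maximum cut, and Anjos and Neto (2019, 2020) extended it to other partitioning problems. Its version for $(QP)$ is Proposition 2.1 of Ben-Ameur and Neto (2010), which we take as the main theorem of that paper. We do not treat the further bounds of their Sections 2.2 and 2.3.

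Our proof writes $Q$ as a combination of nested orthogonal projectors. This device is not new: it is the matrix form of Abel's summation by parts, familiar from majorization and trace inequalities (see Marshall and Olkin, 1979, for that subject). The observation made here is that the quadratic forms of these projectors are exactly the squared distances in the bound, so that no computation remains.

We use the following notation. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$, and fix any corresponding orthonormal eigenvectors $v_1,\dots,v_n$. For $1\le j\le n-1$, let $V_j$ be the span of $v_1,\dots,v_j$, and set

$$d_j=\min_{y\in\{-1,1\}^n} dist(y,V_j),\qquad \bar d_{j+1}=\min_{y\in\{-1,1\}^n} dist(y,V_j^\perp),$$

where $dist$ is the Euclidean distance. Let $P_j$ be the orthogonal projector onto $V_j^\perp$, so that $y^tP_jy=\|P_jy\|_2^2=dist(y,V_j)^2$. Finally, $Diag(u)$ is the diagonal matrix with diagonal $u$.

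Section 2 contains the proof and two immediate consequences. Section 3 compares the bound with the semidefinite relaxation, and Section 4 discusses the extent of the simplification.

## 2. Spectral bounds for problem (*QP*)

### 2.1. The lower bound

**Proposition 2.1** (Ben-Ameur and Neto). *For every real symmetric matrix $Q$,*

$$Z^*\ \ge\ L(Q):=\lambda_1n+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,d_j^2 .$$

**Proof.** We have

$$Q=\lambda_1I+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)P_j, \tag{1}$$

because both sides multiply each $v_i$ by $\lambda_i=\lambda_1+\sum_{j<i}(\lambda_{j+1}-\lambda_j)$. Hence every $y\in\{-1,1\}^n$ satisfies

$$y^tQy=\lambda_1n+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,dist(y,V_j)^2. \tag{2}$$

This is at least $L(Q)$, since $\lambda_{j+1}\ge\lambda_j$ and $dist(y,V_j)\ge d_j$. □

### 2.2. The upper bound and the case of equality

Since (2) is an equality, it also gives the upper bound of Ben-Ameur and Neto (2010, Proposition 2.2).

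**Proposition 2.2.** *For every $y\in\{-1,1\}^n$,*

$$Z^*\le y^tQy\le\lambda_nn-\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,\bar d_{j+1}^{\,2}.$$

**Proof.** By Pythagoras' theorem, $dist(y,V_j)^2=n-dist(y,V_j^\perp)^2\le n-\bar d_{j+1}^{\,2}$. Insert this in (2), and note that the differences $\lambda_{j+1}-\lambda_j$ sum to $\lambda_n-\lambda_1$. □

The next statement contains their optimality criterion (Proposition 2.5 of the same paper).

**Proposition 2.3.** *A vector $y\in\{-1,1\}^n$ satisfies $y^tQy=L(Q)$ if and only if $dist(y,V_j)=d_j$ for every $j$ with $\lambda_{j+1}>\lambda_j$. Any such vector is optimal for $(QP)$, and $Z^*=L(Q)$ if and only if one exists.*

**Proof.** By (2),

$$y^tQy-L(Q)=\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\left(dist(y,V_j)^2-d_j^2\right).$$

The terms are nonnegative, so the sum vanishes exactly when each term does. The other claims follow because $Z^*\ge L(Q)$ and the minimum $Z^*$ is attained. □

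## 3. Comparison with the semidefinite relaxation

The standard relaxation of $(QP)$ has value

$$Z_{SDP}=\min\{\operatorname{tr}(QX)\mid X\succeq0,\ X_{ii}=1\text{ for all }i\}.$$

Its feasible set is compact and contains the positive definite matrix $I$. Semidefinite duality (Vandenberghe and Boyd, 1996) therefore gives

$$Z_{SDP}=\max\Big\{-\sum_{i=1}^n u_i \;\Big|\; u\in\mathbb R^n,\ Q+Diag(u)\succeq0\Big\}, \tag{3}$$

and the maximum is attained. This fact is used only in the present section.

Fix a maximizer $u$ and put $Q'=Q+Diag(u)$. In this section $\lambda_j$, $V_j$ and $d_j$ refer to $Q'$. We have $\lambda_1=0$, since otherwise all the $u_i$ could be decreased. Moreover,

$$y^tQy=Z_{SDP}+y^tQ'y\qquad\text{for all }y\in\{-1,1\}^n. \tag{4}$$

Proposition 2.1 applied to $Q'$ thus gives the lower bound $B=Z_{SDP}+L(Q')$ on $Z^*$. If $Q'=0$, then $Z_{SDP}=B=Z^*$. The remaining case is covered below. The criterion $d_m=0$ for exactness of the relaxation, and the use of the kernel of $Q'$ to improve on it, are due to Malik et al. (2006).

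**Proposition 3.1.** *Let $Q'=Q+Diag(u)\neq0$, with $u$ optimal in (3), and let $m$ be the dimension of the kernel of $Q'$. Then*

$$\lambda_{m+1}d_m^2\ \le\ B-Z_{SDP}\ \le\ Z^*-Z_{SDP}\ \le\ \lambda_nd_m^2 .$$

*In particular, $B-Z_{SDP}\ge(\lambda_{m+1}/\lambda_n)(Z^*-Z_{SDP})$, so $B>Z_{SDP}$ whenever $Z^*>Z_{SDP}$.*

**Proof.** Here $1\le m\le n-1$ and $\lambda_1=\dots=\lambda_m=0<\lambda_{m+1}$. The first inequality keeps only the term $j=m$ of $L(Q')$. The second is $B\le Z^*$.

For the third, choose $y\in\{-1,1\}^n$ with $dist(y,V_m)=d_m$ and apply (2) to $Q'$. The terms with $j<m$ vanish. For $j\ge m$ we have $V_j\supseteq V_m$, so $dist(y,V_j)\le d_m$. Hence $y^tQ'y\le\lambda_nd_m^2$, and (4) completes the proof. □

## 4. Conclusion

The proof of Ben-Ameur and Neto (2010) expands $y=\sum_i\alpha_iv_i$ and eliminates $\alpha_2^2,\dots,\alpha_n^2$ one at a time, using the inequalities $\alpha_j^2\ge d_{j-1}^2-\sum_{i>j}\alpha_i^2$. Each substitution changes all the remaining coefficients, and an induction is needed to follow them.

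Identity (1) replaces this process by a telescoping sum that does not involve $y$, followed by one termwise comparison. Its only prerequisites are orthogonal projection and the orthonormal eigenbasis, both already present in the statement. It also keeps the exact error, which is why the upper bound and the case of equality follow at once.

The original proof is itself elementary, and the gain lies in length and transparency. It is also the only earlier proof with which we have made a line-by-line comparison. We know of no shorter proof than the one above, but since (1) is classical, we cannot exclude that this use of it has been noticed before.
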